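# Pinning It Down: The Number of Variables in Consistent Rewritings under Unary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-join-free Boolean conjunctive query with an acyclic attack graph has a first-order rewriting, which decides whether the query holds in all primary-key repairs. We ask how many variables such a rewriting needs. For unary keys we determine this number up to a constant factor and an additive term linear in the arity. It is the sum of the closure treewidth and a new parameter, the *pinning number*. The lower bounds are unconditional and apply to all first-order sentences without built-in predicates. The upper bound is attained by a rewriting of polynomial size. If both parameters are bounded, a rewriting can be constructed and evaluated in polynomial time. This strictly extends Hannula's polynomial-time theorem for bounded closure generator size. Bounded closure treewidth alone is not enough: the combined complexity is coNP-hard at closure treewidth one. With binary keys, the number of variables is unbounded already at closure generator size zero.

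## 1 Introduction

A database that violates its primary keys can be repaired by keeping one fact for each key value. Consistent query answering (CQA) [3] accepts a Boolean query if it is true in every repair. Koutris and Wijsen [15] proved that, for a self-join-free conjunctive query, this condition is expressible by a first-order sentence exactly when the attack graph of the query is acyclic. Such a sentence is called a *rewriting*.

A rewriting can be evaluated in time exponential only in its number of variables [17], but in the standard construction this number grows with the query. Hannula [14] recently studied CQA with the query as part of the input. For unary keys and acyclic attack graphs the problem is $\Pi_2^{\mathsf P}$-complete, and it becomes polynomial when the *closure generator size* is bounded. The algorithm does not produce a rewriting. It alternates between modifying the database and substituting constants into the query.

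This suggests a question that, to our knowledge, has not been considered: *how many variables does a rewriting need?* In particular, can a small formula replace Hannula's algorithm, and which other queries have such a formula? The next example shows that adding atoms to a query can make the answer drop sharply.

**Example 1.** Let $c$ be a constant, underline the keys, and consider
$$q_m=\{R_i(\underline c,x_i),\ S_i(\underline{z_i},x_i,y),\ S'_i(\underline{z_i},x_i,y)\mid i\in[m]\},$$
$$q_m^+=q_m\cup\{T_i(\underline u,x_i),\ T'_i(\underline u,x_i)\mid i\in[m]\}.$$
Both attack graphs are acyclic, since only the $R_i$ attack and no $R_i$ is attacked. Both queries have closure treewidth one. Their closure generator sizes are $m$ and $m+1$.

In both cases a repair chooses $x_1,\dots,x_m$, and a single value of $y$ must fit all these choices. We shall see that every rewriting of $q_m$ has at least $m$ variables, whereas $13$ variables suffice for $q_m^+$. The reason is that, if $q_m^+$ holds in every repair, each tuple of choices is listed under some value of $u$. One variable can therefore stand for the whole tuple. The assertion that every tuple is listed can itself be checked one coordinate at a time.

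**Contributions.** We introduce the *pinning number*. Informally, it counts the values needed to name the choices of a repair on which one connected part of the query depends. For self-join-free queries with unary keys, acyclic attack graphs and bounded arity, we prove that the least number of variables in a rewriting is linear in the sum of the closure treewidth and the pinning number. This characterizes the classes of such queries that have bounded-variable rewritings.

Our rewritings have polynomial size. They yield polynomial combined complexity whenever both parameters are bounded, with no bound on the arity. Both parameters are at most the closure generator size, so we obtain an extension and an independent proof of the main theorem of [14]. That paper asks whether bounded closure treewidth suffices for polynomial time. We show that it does not, unless $\mathsf P=\mathsf{NP}$.

**Related work.** The closest work is [14]. We take from it the idea that a few guard values can determine all relevant values of many variables. The proof of our Pinning Lemma adapts its justification of query saturation. Closure treewidth goes back to Adler [1]. Decan, Pijcke and Wijsen [11] reduce the nesting and alternation of quantifiers in rewritings, and Fan et al. [13] give linear-time rewritings for a class of acyclic queries.

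Without keys, the number of variables needed for a conjunctive query is governed by the treewidth of its core [10, 6]. For quantified conjunctive queries, Chen and Dalmau [8] combine treewidth with a count of the universal variables adjacent to an existential component. The pinning number is an analogue of that count. Chen, Mogavero and Thompson [9] obtain tight width minimization for self-join-free quantified conjunctive queries. These results do not cover consistent rewritings, in which universal quantifiers range over blocks and one value may name many others. Reducing the number of variables can in general cost an exponential increase in size [5].

Our lower bounds adapt two classical tools: extension axioms [12] and the parity construction of Cai, Fürer and Immerman [7] (see also [4]).

## 2 Preliminaries

A *query* $q$ is a finite set of atoms with distinct relation names, read as a Boolean conjunctive query. Unless stated otherwise, every atom has the form $F=R(\underline{t_1},t_2,\dots,t_n)$. Its *key* $\mathrm{key}(F)=t_1$ is a variable or a constant, and terms may repeat. We write $V$ for the set of variables of $q$ and $r$ for its maximum arity.

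### 2.1 Databases and Repairs

A *database* is a finite set of facts over the relation names of $q$. The $i$th entry of a fact $A$ is $A[i]$. A *block* consists of all facts of one relation with a given key value. A *repair* selects one fact from every block.

An *embedding* of $p\subseteq q$ in a set of facts is a valuation that maps $p$ into that set. For a partial valuation $\beta$, we say that $p[\beta]$ is *certain* in a database if every repair has an embedding of $p$ that agrees with $\beta$. The problem $\mathsf{CERTAINTY}(\mathcal Q)$ asks whether a given query from the class $\mathcal Q$ is certain in a given database.

A *rewriting* of $q$ is a first-order sentence that is true exactly in the databases in which $q$ is certain. It may use equality and constants, but no built-in predicates. Its quantifiers range over the constants occurring in the database, the query or the sentence. As usual, this universe is assumed to be non-empty.

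The *variable number* $\mathrm{vn}(q)$ is the least $k\ge1$ such that $q$ has a rewriting with at most $k$ variables. Variables may be reused. By renaming, it is enough that every subformula has at most $k$ free variables.

### 2.2 Graphs and Closures

**Paths and closures.** A *path* from a term $z$ to a variable $y$ is a sequence
$$z=z_0,\ G_1,\ z_1,\ \dots,\ G_\ell,\ z_\ell=y\qquad(\ell\ge0)$$
in which each atom $G_j\in q$ has key $z_{j-1}$ and has the variable $z_j$ at a non-key position.

For $U\subseteq V$, the *closure* $\mathrm{cl}(U)$ consists of the variables reached by a path from a member of $U$ or from a constant. The *closure generator size* $\mathrm{cgs}(q)$ is the least size of a set whose closure is $V$.

**Gaifman graphs.** Two variables are *neighbours* if they occur in a common atom. Connectedness, components and tree decompositions refer to this undirected graph. A tree decomposition has *closure width* at most $w$ if each bag is contained in the closure of at most $w$ variables. The least such $w$ is the *closure treewidth* $\mathrm{ctw}(q)$.

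**Attack graphs.** Let $F^+$ be the set of variables reached from $\mathrm{key}(F)$ or from a constant by a path that does not contain $F$. Delete $F^+$ from the Gaifman graph, and let $\mathrm{Att}(F)$ be the union of the remaining components that contain a variable of $F$. The atom $F$ *attacks* the variables in $\mathrm{Att}(F)$ and all other atoms containing one of them.

We write $\mathsf{sjfBCQ}_{1,\mathsf A}$ for the class of queries with unary keys in which the attack relation on atoms is acyclic. From now on, $q$ belongs to this class. The following facts are standard (cf. [15]).

**Lemma 2.** *Let $F,G\in q$.*

1. *If $G=F$ or $F$ attacks $G$, then all variables of $G$ lie in $\mathrm{Att}(F)\cup F^+$. If $F$ attacks $G$, then $\mathrm{key}(G)\in\mathrm{Att}(F)$.*
2. *A path that starts outside $\mathrm{Att}(F)$ and ends inside it contains $F$.*
3. *If $F$ attacks $G$, then $\mathrm{Att}(G)\subseteq\mathrm{Att}(F)$.*

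*Proof.* The first claim of (1) holds by definition. If $G\ne F$ and its key is a constant or lies in $F^+$, then all its variables lie in $F^+$. This gives the second claim. For (2), apply (1) to the atom at which the path enters $\mathrm{Att}(F)$.

For (3), acyclicity gives $\mathrm{key}(F)\notin\mathrm{Att}(G)$. The paths defining $F^+$ do not contain $G$, because $\mathrm{key}(G)\in\mathrm{Att}(F)$. Hence $F^+\cap\mathrm{Att}(G)=\emptyset$ by (2). The connected set $\mathrm{Att}(G)\cup\{\mathrm{key}(G)\}$ therefore avoids $F^+$ and meets $\mathrm{Att}(F)$, so it lies in $\mathrm{Att}(F)$. ∎

## 3 Main Results

**Definition 3 (Pinning).** A term $z$ *pins* a variable $y$ if there is a path from $z$ to $y$ none of whose atoms attacks $y$. The variable $y$ is *universal* if some path to $y$ contains an atom that attacks $y$.

Every variable pins itself. A non-universal variable is pinned by every term that has a path to it.

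**Definition 4 (Pinning Number).** For $C\subseteq V$, let $q_C$ be the set of atoms whose key is in $C$. A *region* is a non-empty connected set $C\subseteq V$ such that

- **(R1)** every atom containing a variable of $C$ belongs to $q_C$, and
- **(R2)** the atoms of $q_C$ attack no variable outside $C$.

Its *boundary* $\partial C$ consists of the variables of $q_C$ outside $C$. The *pinning number* $\mathrm{pn}(q)$ is the least $k\ge0$ such that, for every region $C$, there are at most $k$ variables of $q$ that together pin all universal variables of $\partial C$.

By (R1), every path ending in a region $C$ starts in $C$ and consists of atoms of $q_C$. Note that the pinning variables need not lie in $C$.

In Example 1, the universal variables are $x_1,\dots,x_m$. They form the boundary of the region $\{y,z_1,\dots,z_m\}$. In $q_m$, only $x_i$ and $z_i$ pin $x_i$, so $\mathrm{pn}(q_m)=m$. In $q_m^+$, the variable $u$ pins them all, so $\mathrm{pn}(q_m^+)=1$.

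**Theorem 5 (Main Theorem).** *Every $q\in\mathsf{sjfBCQ}_{1,\mathsf A}$ of maximum arity $r$ satisfies*
$$\max\Big\{\mathrm{pn}(q),\ \frac{\mathrm{ctw}(q)-1}{3}\Big\}\ \le\ \mathrm{vn}(q)\ \le\ 2\big(\mathrm{ctw}(q)+\mathrm{pn}(q)+r\big)+3.$$
*The upper bound is attained by a rewriting whose size is bounded by a fixed polynomial in the size of $q$.*

Thus a subclass of $\mathsf{sjfBCQ}_{1,\mathsf A}$ of bounded arity has bounded-variable rewritings if and only if both $\mathrm{ctw}$ and $\mathrm{pn}$ are bounded on it. Such rewritings can also be found efficiently.

**Theorem 6.** *Fix $k\ge1$, and let $\mathcal Q$ consist of all $q\in\mathsf{sjfBCQ}_{1,\mathsf A}$ with $\mathrm{ctw}(q)\le k$ and $\mathrm{pn}(q)\le k$. Given $q\in\mathcal Q$, a rewriting with at most $8k+2r+5$ variables can be computed in polynomial time. Moreover, $\mathsf{CERTAINTY}(\mathcal Q)$ is in polynomial time, with no bound on $r$.*

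By the next proposition, Theorem 6 contains the main theorem of [14]. The queries $q_m^+$ show that it covers strictly more classes.

**Proposition 7.** *Every $q\in\mathsf{sjfBCQ}_{1,\mathsf A}$ satisfies $\mathrm{ctw}(q)\le\mathrm{cgs}(q)$ and $\mathrm{pn}(q)\le\mathrm{cgs}(q)$.*

*Proof.* For the first inequality, use a single bag. For the second, let $\mathrm{cl}(U)=V$, let $C$ be a region, and let $y\in\partial C$ occur in $G\in q_C$. There is a path to $\mathrm{key}(G)$ from $U$ or from a constant. By (R1) it starts in $U$ and consists of atoms of $q_C$. Appending $G$ gives a path to $y$, and by (R2) none of its atoms attacks $y$. ∎

Finally, neither the bound on the pinning number nor the restriction to unary keys can be dropped.

**Theorem 8.**

1. *$\mathsf{CERTAINTY}(\{q_m\mid m\ge1\})$ is coNP-hard, although $\mathrm{ctw}(q_m)=1$.*
2. *For every $m\ge2$, some self-join-free query with keys of arity at most two, relations of arity at most three, an acyclic attack graph and closure generator size zero has variable number at least $m$.*

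| Keys | Restriction | Variables in a rewriting | Combined complexity |
|---|---|---|---|
| unary | $\mathrm{ctw},\mathrm{pn}\le k$ (e.g. $\mathrm{cgs}\le k$) | at most $4k+2r+3$ | polynomial time |
| unary | $\mathrm{ctw}\le1$ | unbounded | coNP-hard |
| binary | $\mathrm{cgs}=0$ | unbounded | coNP-hard [14] |

*Table 1. Results for self-join-free queries with acyclic attack graphs, where $k$ is fixed.*

Sections 4–6 develop the upper bound. The appendices contain a decomposition lemma and the proofs of all lower bounds.

## 4 Pinning and Substitution

A *scope* is a region or the symbol $\top$, which stands for the entire query. We set $q_\top=q$ and $\partial\top=\emptyset$, and we read $\top$ as $V$ when a set of variables is expected.

**Lemma 9.** *Let $C$ be a scope and $F\in q_C$. Suppose that two valuations of the variables of $q_C$ agree on $\partial C$ and on $\mathrm{key}(F)$, and that both map $q_C\setminus\{F\}$ into the same repair. Then they agree on all variables of $q_C$ in $F^+$.*

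*Proof.* A variable of $F^+\cap C$ is reached from $\mathrm{key}(F)$ or from a constant by a path within $q_C\setminus\{F\}$. Agreement propagates along this path, since a repair has one fact per block. ∎

### 4.1 Pinning Functions

Whenever $z$ pins $y$, fix a shortest path $z_0,G_1,\dots,G_\ell,z_\ell$ witnessing this. Its atoms are distinct. Fix also a non-key position $i_j$ of $z_j$ in each $G_j$.

A *walk from $a$* in a database $\mathbf{db}$ is a sequence of facts $A_1,\dots,A_\ell$ over the relations of $G_1,\dots,G_\ell$ such that $A_1[1]=a$ and $A_{j+1}[1]=A_j[i_j]$. It *ends in* $A_\ell[i_\ell]$, or in $a$ if $\ell=0$. Define $f_{z,y}(a)=b$ if there is a walk from $a$ and all such walks end in $b$. Otherwise, put $f_{z,y}(a)=a$.

**Lemma 10 (Pinning Lemma).** *Suppose that $q$ is certain in $\mathbf{db}$. Then there is a union $D$ of blocks of $\mathbf{db}$ in which $q$ is certain, such that every embedding $\theta$ of $q$ in $D$ satisfies*
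$$\theta(y)=f_{z,y}(\theta(z))\quad\text{whenever $z$ pins $y$}.$$
*Here the functions $f_{z,y}$ are computed in $\mathbf{db}$.*

*Proof.* Let $D$ be a minimal union of blocks in which $q$ is certain, and consider the path fixed for $z$ and $y$. We prove by downward induction on $j$ that, for every embedding $\theta$ of $q$ in $D$, all walks in $\mathbf{db}$ from $\theta(z_j)$ along $G_{j+1},\dots,G_\ell$ end in $\theta(y)$. The case $j=\ell$ is trivial.

Let $j<\ell$ and $G=G_{j+1}$. We first observe that $y\in G^+$. Otherwise none of $z_{j+1},\dots,z_\ell$ would lie in $G^+$, because the later atoms differ from $G$. Then $G$ would attack $y$.

Let $B\subseteq D$ be the block of $\theta(G)$. By minimality, $D\setminus B$ has a repair $\mathbf r$ with no embedding of $q$. For each $A\in B$, the repair $\mathbf r\cup\{A\}$ of $D$ has an embedding $\theta_A$, and necessarily $\theta_A(G)=A$. By Lemma 9, all $\theta_A$ give $y$ the same value $b$.

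The induction hypothesis for $\theta_A$ shows that every walk beginning with $A$ ends in $b$. Hence all walks from $\theta(z_j)$ end in $b$. One such walk is supplied by $\theta$, so $b=\theta(y)$. ∎

### 4.2 Existential Substitutions

For a region $C$, let $E_C$ be the set of variables in $C$ that no atom of $q_C$ attacks. This set is non-empty: it contains the key of the first atom of $q_C$ in a topological order of the attack graph. Put $E_\top=\emptyset$.

The following lemma is essentially due to Koutris and Wijsen [15]. We include the exchange argument for the form that we need.

**Lemma 11 (Substitution Lemma).** *Let $C$ be a scope and $\beta$ a valuation of $\partial C$. If $q_C[\beta]$ is certain in a database, then so is $q_C[\mu]$ for some extension $\mu$ of $\beta$ to $E_C\cup\partial C$.*

*Proof.* In this proof, embeddings are embeddings of $q_C$ that extend $\beta$. For a repair $\mathbf r$, let $W(\mathbf r)$ be the set of restrictions to $E_C$ of the embeddings in $\mathbf r$.

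Let $\theta$ be an embedding in $\mathbf r$, let $F\in q_C$, and obtain $\mathbf r'$ by replacing $\theta(F)$ with another fact of its block. We claim that $W(\mathbf r')\subseteq W(\mathbf r)$.

It suffices to consider an embedding $\eta$ in $\mathbf r'$ that uses the new fact. By Lemma 9, $\theta$ and $\eta$ agree on $F^+$. Let $\zeta$ equal $\theta$ on $\mathrm{Att}(F)$ and $\eta$ elsewhere. By Lemma 2(1), $\zeta(G)=\theta(G)$ if $G=F$ or $F$ attacks $G$. For all other $G\in q_C$ we have $\zeta(G)=\eta(G)\in\mathbf r$. So $\zeta$ is an embedding in $\mathbf r$ that agrees with $\eta$ on $E_C$. This proves the claim.

Let $W_0$ be inclusion-minimal among the sets $W(\mathbf r)$, and let $\mathbf s$ be any repair. Among the repairs $\mathbf r$ with $W(\mathbf r)=W_0$, choose one that maximizes $|\mathbf r\cap\mathbf s|$. If an embedding in $\mathbf r$ used a fact outside $\mathbf s$, we could exchange that fact for the one in $\mathbf s$. By the claim and minimality, this would preserve $W_0$, contradicting the choice of $\mathbf r$. Hence $W_0\subseteq W(\mathbf s)$. Any member of the non-empty set $W_0$ now gives $\mu$. ∎

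## 5 Regions and Runs

Fix a scope $C$, and write
$$E=E_C,\qquad X=C\cap\mathrm{cl}(E),\qquad p=\{G\in q_C\mid \mathrm{key}(G)\text{ is a constant or lies in }X\}.$$
All variables of $p$ lie in $X\cup\partial C$. Every variable of $X$ is reached from $E$ or from a constant by a path within $p$. The components of $C\setminus X$ are called the *subregions* of $C$.

Informally, $E$ is quantified existentially, the repair then determines $X$, and the subregions are handled recursively.

### 5.1 Subregions

**Lemma 12 (Region Lemma).**

1. *Every subregion $C'$ is a region with $\partial C'\subseteq X\cup\partial C$. The set $q_C$ is the disjoint union of $p$ and the sets $q_{C'}$.*
2. *If $C$ is a region and $Q\subseteq C\setminus E$ is non-empty and connected, then there is $u\in E$ such that all neighbours of $Q$ in $E\cup\partial C$ lie in $\mathrm{cl}(u)$.*
3. *For every subregion $C'$, there is a set of at most $\mathrm{pn}(q)+1$ variables such that each member of $\partial C'$ is pinned by one of them or by a constant.*

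*Proof.* (1) An atom containing a variable of $C'$ lies in $q_C\setminus p$. Its key is thus in $C\setminus X$, and hence in $C'$. This gives (R1). The partition of $q_C$ and the inclusion for $\partial C'$ hold because the subregions are the components of $C\setminus X$.

For (R2), let $F\in q_{C'}$. Then $\mathrm{Att}(F)\subseteq C\setminus E$. As $F\notin p$, Lemma 2(2) shows that $\mathrm{Att}(F)$ also avoids $X$. The connected set $\mathrm{Att}(F)\cup\{\mathrm{key}(F)\}$ therefore lies in $C'$.

(2) Every variable of $Q$ is attacked by an atom of $q_C$. Among the atoms of $q_C$ that attack a variable of $Q$, let $F$ be the first in a topological order. By Lemma 2(3), no atom of $q_C$ attacks $F$. So $u=\mathrm{key}(F)$ belongs to $E$. Put
$$Z=\bigcup\{\mathrm{Att}(G)\mid G\in q_C,\ \mathrm{key}(G)\in\mathrm{cl}(u)\}.$$
The set $Z$ meets $Q$ and avoids $E\cup\partial C$. By Lemma 2(1), all its neighbours lie in $Z\cup\mathrm{cl}(u)$.

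Suppose that $v\in Q\cap\mathrm{cl}(u)$, and let $H\in q_C$ attack $v$. By (R1) there is a path from $u$ to $v$. Since $u\in E$, this path contains $H$ by Lemma 2(2). Hence $\mathrm{key}(H)\in\mathrm{cl}(u)$ and $v\in Z$.

Thus every neighbour of $Z$ in $Q$ lies in $Z$. By connectedness $Q\subseteq Z$, and (2) follows.

(3) The universal variables of $\partial C'$ are pinned by at most $\mathrm{pn}(q)$ variables. Let $y\in\partial C'$ be non-universal. If $C=\top$, then $y\in\mathrm{cl}(\emptyset)$, so a constant pins $y$.

If $C$ is a region, every variable in $X\setminus E$ is attacked by an atom of $q_C$, and is therefore universal by Lemma 2(2). Hence $y\in E\cup\partial C$. Take $u$ from (2) with $Q=C'$. Then $y\in\mathrm{cl}(u)$, so $u$ or a constant pins $y$. ∎

By (1), we can pass to subregions recursively, starting from $\top$. The regions that arise have disjoint non-empty sets $E_C$, so there are at most $|V|$ of them.

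### 5.2 Runs

Order $p$ so that the key of every atom is a constant, lies in $E$, or occurs in an earlier atom. If $x\in X\setminus E$ first occurs at position $i$ of the atom $G$, we call $G$ the *owner* of $x$ and put $\tau(x)=A_G[i]$. Here $A_G$ is a symbol standing for a fact. For constants and for variables in $E\cup\partial C$, put $\tau(s)=s$.

The *parent* of an atom is the owner of its key, if there is one. This makes $p$ a forest.

Fix a valuation $\mu$ of $E\cup\partial C$, and let $T\subseteq p$ be closed under parents. A *run on $T$* assigns to each $G\in T$ a fact $A_G$ of its relation such that $A_G[1]=\tau(\mathrm{key}(G))$. We call $\mu$ *safe* if the following hold for every $G\in p$.

- **(S1)** Every run on the proper ancestors of $G$ extends to $G$.
- **(S2)** Let $s$ be the term at a position $i$ of $G$. Let $T$ consist of $G$, the owner of $s$ if there is one, and their ancestors. Then every run on $T$ satisfies $A_G[i]=\tau(s)$.

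For a subregion $C'$, let $T_{C'}$ consist of the owners of the variables in $\partial C'\cap(X\setminus E)$ and their ancestors. A run on $T_{C'}$ gives each $y\in\partial C'$ the value $\tau(y)$. We call the resulting valuation an *output for $C'$*.

**Lemma 13 (Run Lemma).** *The query $q_C[\mu]$ is certain if and only if $\mu$ is safe and $q_{C'}[\gamma]$ is certain for every subregion $C'$ and every output $\gamma$ for $C'$.*

*Proof.* ($\Rightarrow$) A run on $T$ uses at most one fact per relation, so some repair contains it. Let $\theta$ be an embedding of $q_C$ in that repair which extends $\mu$. Induction along the forest gives $\theta(G)=A_G$ for all $G\in T$. This proves (S1) and (S2). If $T=T_{C'}$, then $\theta$ extends the output of the run. The repair can be chosen freely on the relations of $q_{C'}$, which proves the remaining condition.

($\Leftarrow$) By (S1), every repair contains a run on $p$. By (S2), the values of $\tau$ embed $p$ in that repair. Each $q_{C'}$ has an embedding in the repair that extends its output. By Lemma 12(1), these embeddings combine into one of $q_C$. ∎

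Lemma 13 lists one *condition* for each instance of (S1), each instance of (S2) and each subregion. The *support* of a condition is the set of variables of $E\cup\partial C$ that it mentions. These occur as keys of roots, as the term $s$, or as members of $\partial C'$.

**Lemma 14.** *If $C$ is a region, the support of each condition is contained in $\mathrm{cl}(u)$ for some $u\in E$.*

*Proof.* Let $Q$ consist of the variables of $X\setminus E$ that occur in the atoms of $p$ involved in the condition. If the condition concerns a subregion $C'$, add $C'$ to $Q$.

If $Q$ is empty, the condition involves a single atom. Its key lies in $E$ and serves as $u$.

Otherwise, observe that an atom shares its key with its parent, that $G$ shares $s$ with the owner of $s$, and that every variable of $\partial C'$ has a neighbour in $C'$. So $Q$ is connected, and the support consists of neighbours of $Q$. Apply Lemma 12(2). ∎

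## 6 Proof of Main Theorem

Fix a rooted tree decomposition with bags $B_t\subseteq\mathrm{cl}(V_t)$, where $|V_t|\le w$. We may assume that it has at most $|V|+1$ nodes.

Replace each bag by its closure. The result is still a tree decomposition. Indeed, a variable $y\in\mathrm{cl}(\emptyset)$ now lies in every bag. Any other $y$ lies in the bags that originally met the connected set of variables having a path to $y$. After this change, each set $\mathrm{cl}(u)$ is contained in a bag.

We first write the rewriting in a richer syntax, with the function symbols $f_{z,y}$ and with *fact variables*. A fact variable $A$ ranges over the facts of one relation, and its entries $A[i]$ are terms. All atomic formulas are equalities.

For every scope $C$ arising from $\top$, we recursively define a formula $\varphi_C$ with free variables in $\partial C$. We use the notation of Section 5.

**Safety.** Let $T\subseteq p$ be closed under parents. For $G\in T$, let $\chi_G$ be a formula with no free fact variable other than $A_G$. Define
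$$\rho_G:=\exists A_G\Big(A_G[1]=\tau(\mathrm{key}(G))\ \wedge\ \chi_G\ \wedge\bigwedge_{H\in T\text{ with parent }G}\rho_H\Big).$$
The conjunction of $\rho_G$ over the roots of $T$ says that some run on $T$ satisfies all $\chi_G$.

For a root $G$, (S1) is the formula $\exists A_G\,(A_G[1]=\tau(\mathrm{key}(G)))$. For any other $G$, it says that no run on the proper ancestors of $G$ falsifies this formula. Condition (S2) says that there is no value $b$ for which some run satisfies $A_G[i]\ne b$ and $\tau(s)=b$. Hence both are expressible with at most two free fact variables in any subformula.

**Universal step.** Let $C'$ be a subregion with $\partial C'=\{y_1,\dots,y_m\}$. As above, we can write a formula $\mathrm{Out}_j(b_1,\dots,b_j)$ saying that some output for $C'$ begins with $b_1,\dots,b_j$.

Let $\bar z$ be fresh copies of the variables given by Lemma 12(3). For each $i$, choose one of those variables, or a constant, that pins $y_i$. Let $h_i(\bar z)$ be the corresponding pinning function applied to the copy of that variable, or to that constant.

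The formula for the condition of $C'$ is the conjunction of
$$\forall\bar z\,\forall b\,\Big(\mathrm{Out}_j(h_1(\bar z),\dots,h_{j-1}(\bar z),b)\to\exists\bar z'\big(h_j(\bar z')=b\wedge\textstyle\bigwedge_{i<j}h_i(\bar z')=h_i(\bar z)\big)\Big)\tag{1}$$
for all $j\in[m]$, together with
$$\forall\bar z\,\big(\mathrm{Out}_m(\bar h(\bar z))\to\varphi_{C'}(\bar h(\bar z))\big).\tag{2}$$

The formulas (1) hold if and only if every output has the form $\bar h(\bar z)$. The "if" direction is immediate. For the converse, induction on $j$ shows that the first $j$ entries of every output have the form $h_1(\bar z),\dots,h_j(\bar z)$. Given (1), formula (2) therefore says that every output satisfies $\varphi_{C'}$.

**Existential step.** The sentence $\varphi_\top$ is the conjunction of the formulas for all conditions of $\top$.

Now let $C$ be a region. By Lemma 14, we can assign each condition to a node $t$ whose bag contains its support. For every node $t$, take fresh copies $\bar v^t$ of the variables in $V_t$.

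Each $y\in E\cap B_t$ is reached from some $v\in V_t$ by a path within $q_C$. No atom of $q_C$ attacks $y$, so $v$ pins $y$. Put $e_{t,y}=f_{v,y}(v^t)$.

Let $\kappa_t$ be the conjunction of the formulas for the conditions assigned to $t$, with each $y\in E$ replaced by $e_{t,y}$. If $t$ has a parent $t'$, add to $\kappa_t$ the equalities $e_{t,y}=e_{t',y}$ for all $y\in E\cap B_t\cap B_{t'}$. Define
$$\psi_t:=\exists\bar v^t\Big(\kappa_t\wedge\bigwedge_{t''\text{ child of }t}\psi_{t''}\Big),$$
and let $\varphi_C$ be this formula at the root.

**Lemma 15 (Main Lemma).** *A database $\mathbf{db}$ satisfies $\varphi_\top$ if and only if $q$ is certain in $\mathbf{db}$.*

*Proof.* **(A) Soundness.** We show, by induction from subregions to scopes, that $\varphi_C(\beta)$ implies that $q_C[\beta]$ is certain.

Fix witnesses for all $\bar v^t$. The bags containing a variable $y\in E$ form a subtree, so all terms $e_{t,y}$ have the same value. These values extend $\beta$ to a valuation $\mu$ that satisfies the formulas for all conditions. (For $\top$, the valuation $\mu$ is empty.) Hence $\mu$ is safe, and by (1) and (2) every output for a subregion $C'$ satisfies $\varphi_{C'}$. The induction hypothesis and Lemma 13 give the claim.

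**(B) Completeness.** Let $q$ be certain, and take $D$ from Lemma 10. Call $(C,\beta)$ *good* if $q_C[\beta]$ is certain in $D$ and $\beta$ extends to an embedding of $q$ in $D$. The pair $(\top,\emptyset)$ is good. We show by the same induction that $\mathbf{db}\models\varphi_C(\beta)$ for every good pair.

Apply Lemma 11 in $D$ to obtain $\mu$. By Lemma 13, $\mu$ is safe in $D$. By (S1) and induction along the forest, every block visited by a run in $\mathbf{db}$ meets $D$, and is thus contained in $D$. So $D$ and $\mathbf{db}$ have the same runs, and $\mu$ is safe in $\mathbf{db}$. Moreover, runs on $p$ exist, and every run extends to one.

Consider a run on $p$. By Lemma 13, each $q_{C'}$ is certain in $D$ under the output $\gamma$ of this run, and so has an embedding in $D$ extending $\gamma$. Together with the run, these embeddings give an embedding of $q_C$ in $D$ that extends $\mu$. The variables of $C$ occur only in $q_C$, and $(C,\beta)$ is good. Hence this embedding extends to an embedding $\theta$ of $q$ in $D$.

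It follows that $(C',\gamma)$ is good, so $\varphi_{C'}(\gamma)$ holds by induction. By Lemma 10, $\gamma=\bar h(\bar z)$ when $\bar z$ takes its values from $\theta$. This applies to every output, so $\mu$ satisfies (1) and (2).

Finally, if $C$ is a region, take one such $\theta$ and give each $v^t$ the value $\theta(v)$. By Lemma 10, $e_{t,y}=\theta(y)=\mu(y)$. So every $\kappa_t$ holds. ∎

*Proof of Theorem 5.* The lower bounds are Lemmas 18 and 19 in Appendix B. For the upper bound, we count the free variables of the subformulas of $\varphi_\top$.

Put $g=\mathrm{pn}(q)+1$. Inside the occurrence of $\varphi_C$, the boundary $\partial C$ has been replaced by terms in at most $g$ variables. Leaving aside the recursive occurrences $\varphi_{C'}$, a subformula has at most the following number of free ordinary variables:

- $g+2w$ in the tree-decomposition part, including the equalities between adjacent nodes;
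- $2g+1$ in the conclusion of (1);
- $2g+w+1$ in the remaining parts of the conditions.

It also has at most two free fact variables.

Next we eliminate the function symbols, which are never nested. The statement "some walk from $a$ ends in $b$" is written like $\rho_G$. Hence $f_{z,y}(a)=b$ has a definition in which every subformula has at most three free ordinary variables and two free fact variables. An equality $s=s'$ involving a function symbol is written as $\exists b\,(s=b\wedge s'=b)$ and then expanded using this definition.

Every subformula now has at most $2(w+\mathrm{pn}(q))+3$ free ordinary variables and two free fact variables. Replace each fact variable by at most $r$ ordinary variables, relativized to its relation. With $w=\mathrm{ctw}(q)$, this gives the stated bound.

Each $\varphi_C$ occurs only once, and there are at most $|V|+1$ scopes. Each scope contributes polynomially many symbols. So the rewriting has polynomial size. ∎

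*Proof of Theorem 6.* Lemma 16 in Appendix A yields a decomposition with $w\le3k+1$ in polynomial time. Smallest sets as in Lemma 12(3) have at most $k+1$ members and are found by exhaustive search. The rest of the construction takes polynomial time and uses at most $2(3k+1+k+r)+3=8k+2r+5$ variables.

To decide certainty, evaluate the formula bottom-up *before* replacing the fact variables. Every subformula has $O(k)$ free variables, each ranging over the constants or over the facts. The running time is therefore polynomial, whatever the arity. ∎

## 7 Conclusion

For self-join-free queries with unary keys and acyclic attack graphs, closure treewidth and pinning number determine the number of variables in a rewriting, up to a constant factor and an additive $O(r)$. Closure treewidth accounts for the existential part of the rewriting, and the pinning number for the choices made by the repair. When both are bounded, evaluating one polynomial-size formula solves CQA in polynomial time.

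The exact value of $\mathrm{vn}(q)$ remains open. So do a characterization for composite keys and the effect of a built-in order on the lower bounds.

## Appendix A: Auxiliary Results

The next lemma is the balanced-separator argument for treewidth, in the form used for hypergraphs in [2].

**Lemma 16.** *For fixed $k\ge1$, one can find in polynomial time either*

1. *a tree decomposition of closure width at most $3k+1$, or*
2. *a list $W$ of $2k+1$ variables, possibly with repetitions, such that for every $S\subseteq V$ with $|S|\le k$, some component of $V\setminus\mathrm{cl}(S)$ contains more than $k$ entries of $W$.*

*The second outcome is impossible if $\mathrm{ctw}(q)\le k$.*

*Proof.* Write $N(Q)$ for the set of neighbours of $Q$ outside $Q$. We recursively process connected sets $Q$, each given with a set $U$ such that $|U|\le2k$ and $N(Q)\subseteq\mathrm{cl}(U)$. We start from the components of $V$, with $U=\emptyset$.

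Let $W$ be a list of length $2k+1$ that contains $U$ and a variable of $Q$. If $W$ satisfies (2), stop. Otherwise choose a set $S$ that violates (2), and create the bag
$$B=N(Q)\cup\big(Q\cap\mathrm{cl}(W\cup S)\big)\ \subseteq\ \mathrm{cl}(W\cup S).$$

Each component $Q'$ of $Q\setminus B$ satisfies $N(Q')\subseteq B$ and lies in a component $K$ of $V\setminus\mathrm{cl}(S)$. A variable $y\in N(Q')\setminus\mathrm{cl}(S)$ lies in $K$ and is reached by a path from some $x\in W$. The variables $z_j$ of this path avoid $\mathrm{cl}(S)$, so $x\in K$. Thus $N(Q')\subseteq\mathrm{cl}(U')$ for $U'=S\cup(W\cap K)$, and $|U'|\le2k$. Process $Q'$ with $U'$, and attach its bag below $B$.

Every call removes a variable from further processing, so there are at most $|V|$ calls. Joining the resulting trees gives (1).

Finally, every tree decomposition has a bag whose deletion leaves at most half the entries of $W$ in each component. If that bag lies in $\mathrm{cl}(S)$ with $|S|\le k$, then (2) fails. ∎

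## Appendix B: Lower Bounds with Unary Primary Keys

We use the $k$-pebble game [16, Chapter 11]. In each round, Spoiler places or moves one of $k$ pebbles in either structure, and Duplicator moves its partner in the other. If Duplicator can maintain a partial isomorphism forever, the two structures satisfy the same sentences with $k$ variables.

The databases below consist of the constants of $q$ and of *values* $(x,s)$, where the variable $x$ is called the *sort*. Values are chosen distinct from the constants of $q$ and of the sentence under consideration. Duplicator answers each such constant with itself.

### B.1 The Pinning Number

**Lemma 17.** *Let $y$ be universal, and let $P$ be the set of variables that pin $y$. Then $P$ is connected. Exactly one atom $F$ contains a variable of $P$ and has its key outside $P$. This atom satisfies $P\subseteq\mathrm{Att}(F)$.*

*Proof.* All variables $z_j$ on a path witnessing pinning belong to $P$, so $P$ is connected. If an atom $H$ attacks $y$, then by Lemma 2(2) every term pinning $y$ lies in $\mathrm{Att}(H)$. Consequently $P\subseteq\mathrm{Att}(H)$, the key of $H$ is outside $P$, and no constant pins $y$.

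Some path to $y$ contains an atom attacking $y$, and the last such atom is as required. Conversely, an atom that contains a variable of $P$ and has its key outside $P$ must attack $y$, since otherwise its key would pin $y$. Two such atoms would attack each other. ∎

**Lemma 18.** $\mathrm{vn}(q)\ge\mathrm{pn}(q)$.

*Proof.* Let $1\le k<\mathrm{pn}(q)$. Choose a region $C$ whose universal boundary variables $y_1,\dots,y_m$ cannot be pinned by $k$ variables. Let $P_i$ and $F_i$ be given by Lemma 17 for $y_i$, and put $P_0=C$. By (R2), $F_i\notin q_C$, so $F_i$ contains no variable of $C$.

For a term $x$, let $I(x)=\{i\in\{0,\dots,m\}\mid x\in P_i\}$. For an atom $G$, let $I(G)$ be the union of these sets over its variables. By (R1) and Lemma 17,
$$I(G)=I(\mathrm{key}(G))\cup\{i\in[m]\mid F_i=G\}.\tag{3}$$
By the choice of $C$, the union of any $k$ sets $I(x)$ omits some $i\in[m]$.

**The databases.** Let $\Gamma$ be a graph with non-empty parts $Y_0,\dots,Y_m$, all of whose edges join $Y_0$ to another part. A tuple $s\in\prod_{i\in I}Y_i$ is *admissible* if $0\notin I$ or $s_0$ is adjacent to all other entries of $s$.

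For each atom $G$ and each admissible tuple $s$ indexed by $I(G)$, the database $\mathbf{db}(\Gamma)$ contains the fact obtained from $G$ by the substitution $x\mapsto(x,s|_{I(x)})$.

By (3), only the blocks of the atoms $F_i$ can contain several facts. In a block of such an atom $G$, a repair freely chooses the entries $s_i$ with $F_i=G$.

**Claim.** *The query $q$ is certain in $\mathbf{db}(\Gamma)$ if and only if every tuple in $Y_1\times\dots\times Y_m$ has a common neighbour in $Y_0$.*

Since $P_i$ is connected, an embedding gives all variables of $P_i$ the same $i$th entry $b_i$. Each $y_i$ occurs in an atom of $q_C$, so $b_0$ is adjacent to each $b_i$. Conversely, every admissible tuple $(b_0,\dots,b_m)$ defines an embedding.

Suppose that $(b_1,\dots,b_m)$ has no common neighbour. Then the repair that always chooses these entries falsifies $q$.

For the other direction, fix a repair. If $j\in I(\mathrm{key}(F_i))$, then $j\ge1$, and $F_j$ attacks $F_i$ by Lemma 17. We can therefore go through the atoms $F_i$ in topological order and let $b_i$ be the entry chosen in the block determined by the earlier entries. A common neighbour $b_0$ completes an embedding in this repair. This proves the claim.

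**The graphs.** Let $M=k(m+1)$. Choose a finite $\Gamma$ with the following *extension property*. For every set $U$ of at most $M$ vertices and every part $Y_\ell$, each pattern of adjacencies to $U$ that the parts allow is realized by a vertex of $Y_\ell\setminus U$. Such a graph exists. Indeed, with parts of size $n$ and independent edges of probability $1/2$, the failure probability is at most $n^{O(M)}(1-2^{-M})^{n-M}$, which tends to zero.

Fix $b_i^*\in Y_i$ for $i\in[m]$. Obtain $\Gamma'$ by deleting all common neighbours of $b_1^*,\dots,b_m^*$. By the claim, $q$ is certain in $\mathbf{db}(\Gamma)$ but not in $\mathbf{db}(\Gamma')$.

The graph $\Gamma'$ retains the extension property for every $U$ with $|U|<M$ that avoids some part $Y_i$ with $i\ge1$. To see this when the new vertex is to lie in $Y_0$, require in addition that it be non-adjacent to $b_i^*$.

In both databases, every value $(x,s)$ with $s$ admissible and indexed by $I(x)$ occurs in a fact. To see this, take an atom $G$ containing $x$. If $0\notin I(G)$, extend $s$ arbitrarily. Otherwise $I(G)=I(\mathrm{key}(G))$ omits some $i\in[m]$, and the extension property supplies the missing entries.

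**The game.** Duplicator maintains a part-preserving isomorphism between the subgraphs induced by the entries of the pebbled values. Applied entrywise, it maps each pebbled value to its partner, which has the same sort. Facts are determined by sorts and by the equalities and adjacencies between entries. So this is a partial isomorphism of the databases.

After a move by Spoiler, at most $k$ sorts are pebbled. The entries involved therefore number at most $M$ and avoid some part $Y_i$ with $i\ge1$. Duplicator extends the isomorphism one vertex at a time by the extension property. Hence $q$ has no rewriting with $k$ variables. ∎

### B.2 Closure Treewidth

**Lemma 19.** $\mathrm{ctw}(q)\le3\,\mathrm{vn}(q)+1$.

*Proof.* Suppose that $k\ge1$ and $\mathrm{ctw}(q)>3k+1$. Take $W$ from Lemma 16. For $|S|\le k$, let $H(S)$ be the unique component of $V\setminus\mathrm{cl}(S)$ containing a majority of the entries of $W$. Then $S\subseteq S'$ implies $H(S')\subseteq H(S)$. Write $H=H(\emptyset)$.

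**The databases.** For a variable $x$, let $L_x$ be the set of Gaifman edges inside $H$ that have an endpoint in $\mathrm{cl}(x)$. For each $v\in H\cup\{0\}$, where $0$ is not a variable, we define a database $\mathbf{db}_v$.

Its values of sort $x$ are the pairs $(x,s)$ with $s\colon L_x\to\mathbb Z_2$ that satisfy the following constraint. For every $y\in\mathrm{cl}(x)\cap H$, the bits on the edges at $y$ sum to $1$ if $y=v$, and to $0$ otherwise.

An atom with key variable $x$ contributes one fact for each value $(x,s)$, obtained by the substitution $y\mapsto(y,s|_{L_y})$. An atom with a constant key contributes the single fact obtained by $y\mapsto(y,\emptyset)$. Each $\mathbf{db}_v$ satisfies the keys and is thus its own only repair.

The all-zero labelling embeds $q$ in $\mathbf{db}_0$. For $v\in H$, there is no embedding in $\mathbf{db}_v$. Indeed, the endpoints of an edge occur in a common atom and so would agree on its bit. Summing the constraints over $H$ would then give $0=1$.

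We use two observations.

- **(a)** Flipping the bits along a Gaifman path from $v$ to $v'$ in $H$ is a sort-preserving isomorphism from $\mathbf{db}_v$ to $\mathbf{db}_{v'}$. If the path avoids $\mathrm{cl}(S)$, it fixes all values whose sort is in $\mathrm{cl}(S)$.
- **(b)** If $v\notin\mathrm{cl}(S)$, then $\mathbf{db}_v$ and $\mathbf{db}_0$ have the same facts for every atom whose key is a constant or lies in $\mathrm{cl}(S)$.

**The game.** Fix $v_0\in H$ and play on $\mathbf{db}_{v_0}$ and $\mathbf{db}_0$. Duplicator labels each pair of pebbled values with a variable whose closure contains their sort. Let $S$ be the set of current labels.

The invariant is that, for some $v\in H(S)$, a sort-preserving isomorphism $\pi\colon\mathbf{db}_{v_0}\to\mathbf{db}_v$ maps each pebbled value to its partner. By (b), this gives a partial isomorphism to $\mathbf{db}_0$. The invariant holds initially, and lifting a pebble preserves it.

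Suppose that Spoiler pebbles a value, and choose a fact containing it. Take as its label $x$ the key of the corresponding atom, or the sort of the value if that key is a constant. Put $S'=S\cup\{x\}$, so that $|S'|\le k$.

Choose $v'\in H(S')\subseteq H(S)$. Compose $\pi$ with the flip along a Gaifman path from $v$ to $v'$ inside $H(S)$. By (a), the other pebbles remain matched. By (b) for $S'$, the chosen fact corresponds under the new $\pi$ to a fact of the other database. Duplicator answers with the corresponding entry, which restores the invariant. Hence $\mathrm{vn}(q)>k$. ∎

### B.3 Hardness at Closure Treewidth One

*Proof of Theorem 8(1).* We reduce from the problem of deciding whether a formula in disjunctive normal form over $x_1,\dots,x_m$ is a tautology.

The database contains $R_i(\underline c,0)$ and $R_i(\underline c,1)$ for each $i$. It contains $S_i(\underline{(j,b)},b,j)$ and $S'_i(\underline{(j,b)},b,j)$ whenever setting $x_i=b$ falsifies no literal of the $j$th disjunct.

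Repairs correspond to truth assignments. A repair satisfies $q_m$ exactly when its assignment satisfies some disjunct. So $q_m$ is certain if and only if the formula is a tautology. ∎

## Appendix C: Lower Bound with Binary Primary Keys

*Proof of Theorem 8(2).* We use the encoding of gates by duplicated atoms from [14]. Number the pairs $i<j$ in $[m]$ by $\ell=1,\dots,N$, and let $o_0$ be the constant $0$. The query consists of

- $R_i(\underline c,x_i)$ for each $i\in[m]$;
- $\mathit{Eq}_\ell(\underline{x_i,x_j},e_\ell)$ and $\mathit{Or}_\ell(\underline{o_{\ell-1},e_\ell},o_\ell)$ for the $\ell$th pair $i<j$, each in two copies with different relation names;
- $Z(\underline{o_N})$.

Closures and attacks for composite keys are defined as in [14, 15]. Every variable lies in the closure of the empty set. Neither $Z$ nor a duplicated atom attacks anything, and the $R_i$ do not attack one another. So the attack graph is acyclic.

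Let $Y$ be a set of fresh constants. The database $\mathbf{db}_Y$ contains $R_i(\underline c,a)$ for all $a\in Y$, and the fact $Z(\underline1)$. Each $\mathit{Eq}$-relation is the table of the equality test $Y^2\to\{0,1\}$. Each $\mathit{Or}$-relation is the table of Boolean disjunction.

The query is certain in $\mathbf{db}_Y$ exactly when every $m$-tuple over $Y$ has a repetition, that is, when $|Y|<m$.

Take $|Y|=m-1$ and $|Y'|=m$. Every injective partial map from $Y$ to $Y'$, extended by the identity on the other constants, is a partial isomorphism. Duplicator can maintain such a map with $m-1$ pebbles. Hence every rewriting has at least $m$ variables. ∎
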